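# Minimax Regret of Incremental Online Learning with Forward Access to Unlabeled Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Forward regularization uses a batch of inputs before its labels arrive. Often a whole queue of unlabeled batches is available, and we determine how much regret this queue can remove. Suppose the stream has $T$ batches of size $b$ and the learner always sees $h$ unlabeled batches. We define a *forward dimension* $d_n$, which runs from the VC dimension at $n=1$ to the Littlestone dimension as $n\to\infty$. For every binary class and all $T,h,b$, the minimax regret lies between $1/8$ and $100$ times
$$b\sqrt{T\min\{T,\,d_{\lceil T/h\rceil}\}}.$$
The optimal regret theorems of ordinary and transductive online classification are the two endpoints of this formula. A scale-sensitive version determines the regret of bounded regression classes, under absolute and square loss, up to a factor $O(\log^2T)$. We then treat randomized neural networks. For classification, look-ahead changes the order of the regret only when $h$ exceeds the number of features. For regression with $p$ features, the better of two forward-regularized algorithms is asymptotically optimal up to the factor $1-1/p$.

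## I. Introduction

The inputs of a data stream often arrive well before their labels. Wang et al. [1] exploit this in incremental online learning of randomized neural networks (Randomized NN). They place the unlabeled batch that is about to be predicted in the regularizer, and argue that this lowers regret. Behind their proposal lies a basic question: *how much is early access to unlabeled data worth?* If $h$ batches are waiting, one would like to know the best achievable regret as a function of $h$, for the model at hand.

Existing theory leaves three *challenges*. (1) *Only the extremes are understood.* For binary classes with $b=1$, the optimal regret has order $\sqrt{T\,\mathrm{Ldim}}$ at $h=1$ [4]–[6] and $\sqrt{T\,\mathrm{VC}}$ at $h=T$ [7], [8], both capped at $T$. The Littlestone dimension $\mathrm{Ldim}$ is infinite already for a threshold unit, whose VC dimension is one. (2) *Restarting forgets.* Restarting a transductive learner every $h$ rounds, the device used in [9], gives regret $O(T\sqrt{\mathrm{VC}/h})$. It discards everything learned in earlier windows. (3) *The role of the penalty is unclear.* Without a penalty on the comparator, linear regression has logarithmic regret at $h=T$ [10] and linear regret at $h=1$ in dimension two or more [11].

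A look-ahead of $h$ batches leaves an adversary only about $T/h$ opportunities to react to labels. We therefore measure a class by the number of binary questions that can be asked about it in that many rounds. Our contributions are these.

1. We characterize the minimax regret of every binary class, at every look-ahead, up to universal constants (Theorem 1). The optimal learner carries information across windows. Its regret can be of order $T^{3/4}$ when both bounds above are trivial.
2. We extend the characterization to absolute and square loss, up to logarithmic factors (Theorem 2).
3. We determine the order of the classification regret of deep randomized networks with analytic activations (Theorem 3).
4. For the penalized linear readouts studied in [1], we locate the transition at which look-ahead starts to help (Theorem 4).

Sections II and III give the background. Section IV presents the general theory, Section V applies it to Randomized NN, and Section VI concludes. The longer proofs are in the Supplemental Materials.

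## II. Related Work

**Forward regularization.** The forward algorithm is due to Vovk [2] and Azoury and Warmuth [3]. It is applied in [1] to batch streams and to the ensemble deep random vector functional link network (edRVFL) [12]. Gaillard et al. [10] removed the dependence on the comparator norm when all inputs are known. Chen et al. [11] showed that this is impossible without such knowledge in dimension at least two.

**Information about future inputs.** Raman and Tewari [9] and Raman, Xie and Zhou [13] give the learner forecasts of future inputs and reduce the problem to transductive learning. Livni and Singla [14] reveal a random subset of the whole stream in advance, and obtain the optimal worst-case rate over classes of a given VC dimension. To our knowledge, matching regret bounds for each class under a sliding window have not appeared before.

**Dimensions and techniques.** Trees whose nodes are shattered sets occur in the op-rank of Guingona and Hill [15] and in the VCL trees of [16]. Our dimension is a variant that limits the rounds and counts the questions. Its scale-sensitive form adapts sequential fat-shattering [17], [18] and the gapped dimension of [19]. Halving a count of shattered sets comes from [20]. Random covers built by subsampling come from [6], and leave-one-out predictors on subsamples are chained in [14]. Our aggregation follows the chaining algorithms of [7], [14], [21], with updates of the type in [22]. The ingredient that connects these tools here is a potential that weights each shattered set by the dimension it leaves for later windows.

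## III. Preliminary

### A. Batch streams with look-ahead

Let $F\subseteq[-1,1]^{\mathcal X}$ be nonempty. A stream consists of $T$ batches $\{(x_t^i,y_t^i)\}_{i=1}^b$. A learner has *look-ahead* $h\in\{1,\dots,T\}$ if it predicts batch $t$ from the inputs of batches up to $t+h-1$ and the labels of batches up to $t-1$. Forward regularization in [1] has $h=1$. The minimax regret is
$$
\mathcal R(T,h)=\inf_{\text{learners}}\ \sup_{\text{streams}}\Big[\sum_{t,i}\ell(\hat y_t^i,y_t^i)-\inf_{f\in F}\sum_{t,i}\ell(f(x_t^i),y_t^i)\Big].
$$
We consider three tasks.

- **cls:** $F\subseteq\{\pm1\}^{\mathcal X}$, $y\in\{\pm1\}$, $\hat y\in[-1,1]$, and $\ell=|\hat y-y|/2$. This is the error probability of a random sign with mean $\hat y$.
- **abs:** $y,\hat y\in[-2,2]$ and $\ell=|\hat y-y|$.
- **sq:** $y,\hat y\in[-2,2]$ and $\ell=(\hat y-y)^2$.

The losses are convex, so deterministic learners suffice. Throughout, $n=\lceil T/h\rceil$ unless it is a free index. We cut the rounds into $n$ consecutive *windows* of length $h$, the last possibly shorter. In each round, all inputs of the current window are visible.

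**Lemma 1. Batch size.** The minimax regret for batch size $b$ is $b$ times that for batch size one.

**Proof.** The argument is that of [23]. For the upper bound, run a separate single-sample learner for each position $i$. The sum of their best comparator losses is at most the best joint loss. For the lower bound, give a batch learner $b$ copies of each sample and average its predictions. Convexity finishes the proof. ∎

All later proofs therefore take $b=1$.

### B. The edRVFL network

For $x\in\mathbb R^k$, an edRVFL with $L$ layers of $N$ nodes computes
$$H_1=g(xW_1),\qquad H_l=g([H_{l-1}\,|\,x]W_l)\quad(1<l\le L).$$
The weights $W_l$ are random and frozen. The averaged ensemble outputs $\frac1L\sum_l[H_l\,|\,x]\beta_l$, and only the readouts $\beta_l$ are trained.

### C. The regret bound of forward regularization

**Lemma 2. Forward algorithm [2], [3].** Let $x_t\in\mathbb R^p$, $|y_t|\le1$ and $\lambda>0$. The predictions
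$$\hat y_t=x_t^\top\Big(\lambda I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}y_sx_s$$
satisfy, for every $\beta$,
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(\beta^\top x_t-y_t)^2+\lambda\|\beta\|^2+\ln\det\Big(I+\lambda^{-1}\sum_tx_tx_t^\top\Big).$$

## IV. Methodology

### A. The forward dimension

**Definition 1. Binary classes.** For $V\subseteq F$, a finite list $S$ of inputs and $\sigma\in\{\pm1\}^S$, let $V[S,\sigma]$ be the set of members of $V$ that label $S$ by $\sigma$. Put $d_0(V)=0$ for $V\ne\emptyset$, put $d_0(\emptyset)=-\infty$, and define
$$
d_n(V)=\sup_S\Big\{|S|+\min_\sigma d_{n-1}(V[S,\sigma])\Big\}.\tag{1}
$$
The empty list is allowed. We write $d_n=d_n(F)$.

Thus $d_n$ counts the labels that can be queried in $n$ rounds while every sequence of answers remains consistent with $F$.

**Definition 2. Real-valued classes.** A *test* at scale $\alpha\in(0,1]$ is a triple $z=(x,s,\gamma)$ with $s\in\mathbb R$ and $\gamma\ge\alpha$. A function $f$ *answers* $\sigma\in\{\pm1\}$ if
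$$\gamma\le\sigma(f(x)-s)\le3\gamma,$$
and it may give no answer. For a list $S$ of tests, $V[S,\sigma]$ is the set of members of $V$ with answers $\sigma$. Recursion (1) then defines $d_n^\alpha$.

For binary classes $d_n^\alpha=d_n$. Indeed, $(x,0,1)$ asks for the label of $x$, and so does every test at $x$ that receives both answers.

**Lemma 3. Basic properties.** The dimension $d_n^\alpha$ is nonincreasing in $\alpha$. At each fixed scale:

1. $d_n(V)$ is nondecreasing in $n$ and in $V$, and $d_{m+n}\le d_m+d_n$.
2. If $n\ge1$ and $d_n(V)\ge\kappa$ for an integer $\kappa\ge0$, some list has $|S|\le\kappa$ and $d_{n-1}(V[S,\sigma])\ge\kappa-|S|$ for all $\sigma$.
3. For binary classes, $d_1=\mathrm{VC}$ and $\min\{n,\mathrm{Ldim}\}\le d_n\le\min\{n\,\mathrm{VC},\mathrm{Ldim}\}$.

**Proof.** Monotonicity in $\alpha$ and $V$ follows by induction, and monotonicity in $n$ from the empty list. When $d_n(F)$ is finite, induction on $m$ in (1) gives $d_{m+n}(V)\le d_m(V)+d_n(F)$.

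For item 2, take a list whose value in (1) is at least $\kappa$. If it is longer than $\kappa$, keep its first $\kappa$ entries.

For item 3, $d_1=\mathrm{VC}$ by definition, so $d_n\le n\,\mathrm{VC}$. Unfolding the lists of item 2 gives a shattered binary tree, so $d_n\le\mathrm{Ldim}$. Querying one node of a shattered tree per round gives the lower bound. ∎

### B. Algorithms

The first algorithm guesses answers to tests and changes state only when it is *corrected*. Fix a scale with $d_n<\infty$ and a number $\omega>1$. For the list $R$ of unprocessed tests in window $i$, define
$$
\Phi_i(V,R)=\sum_{A\subseteq R}\ \min_{\sigma\in\{\pm1\}^A}\omega^{\,d_{n-i}(V[A,\sigma])},\qquad\omega^{-\infty}=0.\tag{2}
$$
Here $A$ ranges over subsets of positions in the list.

> **Algorithm 1.** Window halving.
>
> Initialize $V=F$. For $i=1,\dots,n$, receive the list $R$ of tests of window $i$. For each of its tests $z$, in order:
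> 1. Remove $z$ from $R$.
> 2. Guess the sign $\sigma$ that maximizes $\Phi_i(V[z,\sigma],R)$, taking $+1$ on ties.
> 3. If this position is corrected, replace $V$ by $V[z,-\sigma]$.

**Lemma 4. Few corrections.** Let there be $M$ tests in total, and let $f\in F$. Correct exactly when $f$ answers opposite to the guess. The set $C_f$ of corrected positions satisfies
$$|C_f|\le d_n\log_2\omega+\frac{M}{\omega\ln2}.$$

**Proof.** See Supplemental Materials A. The dimension is charged once for the whole stream.

The second algorithm combines experts of increasing accuracy. For $I\le j\le J$, let $\mathcal E_j$ be a finite set of experts with a prior $\mu_j$. An expert $e$ outputs $e_t\in[-1,1]$, computed from the visible inputs. Assume that for every input stream and every $f\in F$ there are distributions $\rho_j$ on $\mathcal E_j$ with
$$
\mathrm{KL}(\rho_j\|\mu_j)\le K_j,\qquad\mathbb E_{\rho_j}\sum_t(e_t-f(x_t))^2\le B_j^2.\tag{3}
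$$
For $j>I$, assume $K_j\ge K_{j-1}$, $K_j>0$ and $B_{j-1}>0$, and put $\eta_j=2\sqrt{K_j}/(B_j+B_{j-1})$.

> **Algorithm 2.** Chained aggregation.
>
> Level $I$ keeps weights on $\mathcal E_I$, initially $\mu_I$. Level $j>I$ keeps weights on pairs $(e,e')\in\mathcal E_j\times\mathcal E_{j-1}$, initially $\mu_j\otimes\mu_{j-1}$. Brackets denote weighted means. In round $t$:
> 1. Put $a_t^I=\langle e_t\rangle$. For $j>I$, put $a_t^j=\eta_j^{-1}\langle\tanh(\eta_j(e_t-e_t'))\rangle$.
> 2. Predict $\hat y_t$ by clipping $a_t=\sum_ja_t^j$ to the prediction interval.
> 3. Put $g_t=\operatorname{sign}(\hat y_t-y_t)$ for cls and abs, and $g_t=(\hat y_t-y_t)/4$ for sq. If $\hat y_t=y_t$, put $g_t=0$.
> 4. Multiply the weights at level $I$ by $1+g_t(\hat y_t-e_t)/16$. Multiply those at level $j>I$ by $1-g_t\tanh(\eta_j(e_t-e_t'))$.

**Lemma 5. Chaining.** Let
$$\Gamma=\sqrt T\,B_J+2\sum_{j=I+1}^J\sqrt{K_j}\,(B_j+B_{j-1}).$$
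If $\mathcal E_I$ has one element, Algorithm 2 has regret at most $\Gamma/2$ for cls and $\Gamma$ for abs. For any $\mathcal E_I$, its regret for sq is at most $128K_I+B_I^2+8\Gamma$.

**Proof.** See Supplemental Materials B.

### C. Regret analysis

**Theorem 1.** For every binary class and all $T,h,b$, with $n=\lceil T/h\rceil$,
$$
\frac b8\sqrt{T\min\{T,d_n\}}\ \le\ \mathcal R^{\rm cls}(T,h)\ \le\ 100\,b\sqrt{T\min\{T,d_n\}}.
$$

**Proof.** See Supplemental Materials C and D.

For regression, put $\bar d_\alpha=\min\{T,d_n^\alpha\}$ and
$$
\Psi^{\rm abs}=\sup_{0<\alpha\le1}\alpha\sqrt{T\bar d_\alpha},\qquad
\Psi^{\rm sq}=\sup_{0<\alpha\le1}\min\Big\{\bar d_\alpha,\ \alpha\sqrt{T\bar d_\alpha}\Big\}.
$$
Call an input *blank* if all members of $F$ agree on it. A blank models an unfilled slot of the stream, and adjoining one changes no dimension.

**Theorem 2.** There is a universal constant $c$ such that, for every class $F\subseteq[-1,1]^{\mathcal X}$ and all $T,h,b$,
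$$
\frac b4\Psi^{\rm abs}\le\mathcal R^{\rm abs}(T,h)\le c\,b\,(1+\Psi^{\rm abs})\ln^2(2T),
$$
$$
\frac b{90}\Psi^{\rm sq}\le\mathcal R^{\rm sq}(T,h)\le c\,b\,(1+\Psi^{\rm sq})\ln^2(2T).
$$
The lower bound for sq assumes that a blank input exists. The other three bounds do not.

**Proof.** See Supplemental Materials C and E.

### D. Corollaries and remarks

**Corollary 1.** For every binary class:

1. $\mathcal R^{\rm cls}(T,h)\ge\mathcal R^{\rm cls}(T,1)/(800\sqrt h)$.
2. If $h\le T/\mathrm{Ldim}$, look-ahead improves the regret by at most a universal factor.
3. With $h=h(T)$, the regret is $o(T)$ if and only if either $\mathrm{Ldim}<\infty$, or $\mathrm{VC}<\infty$ and $h\to\infty$.

**Proof.** Combine Theorem 1 with Lemma 3. Item 1 uses $d_T\le hd_n$. Item 2 uses $d_n=\mathrm{Ldim}$ for $n\ge\mathrm{Ldim}$. Item 3 uses $d_n\ge\mathrm{VC}$ and the two bounds in item 3 of the lemma. ∎

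**Corollary 2.** Every nondecreasing concave integer sequence starting at $d_0=0$ is the forward dimension of some binary class.

**Proof.** Take two classes on disjoint domains and form all concatenations of their members. Lists and sign patterns split between the domains, so induction in (1) shows that the dimensions add. Thresholds on $2^r-1$ points have $\mathrm{VC}=1$ and $\mathrm{Ldim}=r$, hence $d_n=\min\{n,r\}$. Thresholds on $\mathbb R$ give $r=\infty$. Each sequence in the statement is a finite sum of these. ∎

For example, $d_n=v-1+n$ (for $n\ge1$) occurs, with $\mathrm{VC}=v$ and $\mathrm{Ldim}=\infty$. At $h=v=\sqrt T$ the regret is $\Theta(bT^{3/4})$. The Littlestone bound and the restart bound are both trivial there.

**Remark 1.** The learners of Theorems 1 and 2 are not computationally efficient in general. They also do not meet the memory restrictions of [1]. They establish what any learner can achieve with the given information.

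## V. Applications to Randomized NN

We evaluate the theory analytically on the two tasks considered in [1].

### A. Classification tasks

**Theorem 3.** Let the inputs range over a nonempty connected open set $U\subseteq\mathbb R^k$. Let $g$ be real analytic on $\mathbb R$ and not a polynomial, such as sigmoid, tanh or Swish. Let the frozen weights have a joint density, and put $p=LN+k$. Almost surely, the class of signs of edRVFL outputs satisfies
$$n(p-1)\le d_n\le np\qquad\text{for all }n.$$
Consequently, with universal constants,
$$\mathcal R^{\rm cls}(T,h)=\Theta\Big(bT\min\big\{1,\sqrt{(LN+k)/h}\big\}\Big).$$

**Proof.** See Supplemental Materials F.

A small excess error $\varepsilon$ per sample therefore requires a queue of order $(LN+k)/\varepsilon^2$ batches, and such a queue suffices. Larger batches cannot replace it.

### B. Regression tasks

As in the adversarial analysis of [1], let the features be arbitrary bounded vectors. We normalize them to the Euclidean unit ball of $\mathbb R^p$ and the labels to $[-1,1]$. Predictions are real numbers. Let $\mathcal R_\lambda(T,h)$ be the minimax square-loss regret against
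$$\inf_\beta\Big\{b\lambda\|\beta\|^2+\sum_{t,i}(\beta^\top x_t^i-y_t^i)^2\Big\}.$$
Lemma 1 applies with the same proof.

**Theorem 4.** Put
$$\Lambda=\min\Big\{\ln\frac{T}{\lambda p},\ \frac Th\ln\frac hp\Big\},$$
where the first entry is infinite for $\lambda=0$. As $h/p\to\infty$ and $T/h\to\infty$, uniformly over $p\ge2$ and $0\le\lambda\le1$,
$$(1-o(1))\,b(p-1)\Lambda\ \le\ \mathcal R_\lambda(T,h)\ \le\ (1+o(1))\,bp\Lambda.$$

**Proof.** See Supplemental Materials G.

The upper bound comes from two known algorithms. One is the forward algorithm, which ignores the queue. The other restarts in every window and regularizes with that window's Gram matrix, as in [10]. The new lower bound shows that no combination of memory and look-ahead does substantially better.

**Remark 2.** The first inequality of [1, Theorem 5] has a right side that stays bounded as $T\to\infty$. It cannot hold in general: inequality (7) below with a single phase, which is essentially Vovk's lower bound [2], grows like $\ln T$. Our proofs use no result of [1].

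## VI. Conclusion

The value of unlabeled look-ahead is governed by the forward dimension at $n=\lceil T/h\rceil$. This dimension determines the classification regret of every class up to constants, and the regression regret up to logarithms. For Randomized NN, our results give the queue length needed for classification and the point at which look-ahead overtakes ordinary forward regularization in regression. Efficient optimal learners, and constant-factor bounds for unequal batches and windows, are left open.

## Supplemental Materials

### A. Lemma 4

Let $z$ be the next test of $R$, and let $R'=R\setminus z$. For $A\subseteq R'$, let $a_\pm$ be the term of $A$ in $\Phi_i(V[z,\pm1],R')$. In $\Phi_i(V,R)$, the term of $A$ is at least $\max\{a_+,a_-\}$ by monotonicity. The term of $A\cup\{z\}$ equals $\min\{a_+,a_-\}$. Summing over $A$ gives
$$\Phi_i(V,R)\ge\Phi_i(V[z,+1],R')+\Phi_i(V[z,-1],R').$$
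A correction therefore at least halves the potential. A step without correction only deletes nonnegative terms.

Let window $i$ have $M_i$ tests and $c_i$ corrections. Let $V_i$ be the set at its end, with $V_0=F$. By (1), the potential at its start is at most
$$\sum_A\omega^{\,d_{n-i+1}(V_{i-1})-|A|}=\omega^{\,d_{n-i+1}(V_{i-1})}(1+1/\omega)^{M_i}.$$
At its end the potential is $\omega^{d_{n-i}(V_i)}$. Hence
$$\omega^{\,d_{n-i}(V_i)}\le2^{-c_i}e^{M_i/\omega}\,\omega^{\,d_{n-i+1}(V_{i-1})}.$$
The function $f$ is never removed, so $d_0(V_n)=0$. Combining the $n$ inequalities gives $1\le2^{-|C_f|}e^{M/\omega}\omega^{d_n}$, which is the claim. ∎

### B. Lemma 5

Fix a stream, a comparator $f$, and the distributions in (3). Write $f_t=f(x_t)$, and note that $|g_t|\le1$.

For $|g|\le1$, convexity gives $e^{-gu}\le\cosh u-g\sinh u$. Since $\cosh u\le e^{u^2/2}$,
$$1-g\tanh u\ge e^{-gu-u^2/2}\qquad(u\in\mathbb R).$$
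Consider a level $j>I$ and put $\Delta_t=e_t-e_t'$. In round $t$ its total weight is multiplied by $1-\eta_jg_ta_t^j\le e^{-\eta_jg_ta_t^j}$. Apply the inequality $\ln\mathbb E_\mu e^Z\ge\mathbb E_\rho Z-\mathrm{KL}(\rho\|\mu)$ to the final total weight, with $\rho=\rho_j\otimes\rho_{j-1}$. This gives
$$
\sum_tg_t(a_t^j-\mathbb E_\rho\Delta_t)\le\frac{2K_j}{\eta_j}+\frac{\eta_j}2\,\mathbb E_\rho\sum_t\Delta_t^2\le2\sqrt{K_j}\,(B_j+B_{j-1}).
$$
The last step uses $\mathbb E_\rho\sum_t\Delta_t^2\le(B_j+B_{j-1})^2$.

The means $\mathbb E_\rho\Delta_t$ telescope over $j$, and $\sum_tg_t(\mathbb E_{\rho_J}e_t-f_t)\le\sqrt TB_J$. Also $g_t\hat y_t\le g_ta_t$, because $y_t$ lies in the clipping interval. Thus
$$
\sum_tg_t(\hat y_t-f_t)\le\Gamma+\sum_tg_t(a_t^I-\mathbb E_{\rho_I}e_t).\tag{4}
$$
If $\mathcal E_I$ has one element, the last sum vanishes. Since $|\hat y_t-y_t|-|f_t-y_t|\le g_t(\hat y_t-f_t)$, the claims for cls and abs follow.

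For sq, the total weight at level $I$ is multiplied by $1+g_t(\hat y_t-a_t^I)/16$. We have $|g_t(\hat y_t-e_t)|\le3$, and $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. The same argument gives
$$
\sum_tg_t(a_t^I-\mathbb E_{\rho_I}e_t)\le16K_I+\frac1{16}\mathbb E_{\rho_I}\sum_t(\hat y_t-e_t)^2\le16K_I+\frac{B_I^2}8+\frac18\sum_t(\hat y_t-f_t)^2.
$$
Insert this in (4) and use the identity
$$(\hat y_t-y_t)^2-(f_t-y_t)^2=8g_t(\hat y_t-f_t)-(\hat y_t-f_t)^2.\qquad∎$$

### C. Lower bounds in Theorems 1 and 2

Fix $\alpha$ and put $d=\bar d_\alpha$. We may assume $d\ge1$, since the minimax regret is nonnegative. Put
$$n'=\lceil n/2\rceil,\qquad\kappa=\lceil d/2\rceil,\qquad m_0=\big\lfloor\lceil T/2\rceil/\kappa\big\rfloor\ge\max\{1,T/(4\kappa)\}.$$
Subadditivity gives $d_{n'}^\alpha\ge\kappa$. Repeated use of Lemma 3, item 2, gives a strategy that asks exactly $\kappa$ tests in $n'$ successive lists. Every sequence of answers is consistent with some member of $F$.

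**The stream.** Each list is played as one *phase*. In it, each test $(x,s,\gamma)$ occupies $m\le m_0$ rounds with input $x$, where $m$ is specified below. These rounds carry independent fair signs $\epsilon_t$. The answer to the test is the sign of their sum $\Sigma$, with $+1$ on ties.

Consecutive phases are separated by $h-1$ idle rounds with a fixed input. The gaps take $(n'-1)(h-1)<T/2$ rounds, so the construction fits. All remaining rounds are idle.

During a phase the learner sees no input of a later phase. The visible inputs thus depend only on the signs of earlier phases, and each sign is fair given what the learner knows in its round. Choose $f^*\in F$ consistent with all answers, as a function of those answers. Given the past, each test has $\mathbb E|\Sigma|\ge\sqrt{m/2}$ by Khinchin's inequality [24].

**Absolute loss and classification.** Take $m=m_0$ and $y_t=\epsilon_t$. Label idle rounds by further independent signs. The absolute-loss regret is at least $\sum_ty_t(f^*(x_t)-\hat y_t)$. The terms $y_t\hat y_t$, the idle terms and the products $s\Sigma$ all have mean zero. Each test satisfies $\Sigma\,(f^*(x)-s)\ge\alpha|\Sigma|$. The expected regret is therefore at least
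$$\kappa\alpha\sqrt{m_0/2}\ge\frac\alpha4\sqrt{Td}.$$
For cls, take $\alpha=1$ and divide by two.

**Square loss.** Idle rounds use a blank, labeled by its common value. Both answers to each test are possible, so $|s|\le1-\gamma$. We may therefore use the labels $y_t=s+\epsilon_t$.

The learner's expected loss is at least one in each active round. Put $w=|f^*(x)-s|\in[\gamma,3\gamma]$. The loss of $f^*$ on the test is $m-2w|\Sigma|+mw^2$. Each test thus contributes at least $\mathbb E[2w|\Sigma|-mw^2]$ to the expected regret.

If $\gamma>1/10$, take $m=1$. Since $\gamma\le w\le2-\gamma$, the contribution is $w(2-w)\ge\gamma>1/10$.

Otherwise take $m=\min\{m_0,\lfloor1/(100\gamma^2)\rfloor\}$. Then $\gamma\sqrt m\le1/10$, and the contribution is at least
$$\sqrt2\,\gamma\sqrt m-9m\gamma^2\ge\tfrac12\gamma\sqrt m\ge\tfrac1{30}\min\{1,\alpha\sqrt{m_0}\}.$$
Summing over the $\kappa$ tests gives at least $\frac1{90}\min\{d,\alpha\sqrt{Td}\}$.

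In each case some stream attains the expected regret. Taking the supremum over $\alpha$ completes the proof. ∎

### D. Upper bound in Theorem 1

Put $d=d_n$. If $d=0$, then $F$ has one member and the regret is zero. If $d\ge T$, the bound is trivial. Assume $1\le d<T$, and let $J$ be the least integer with $4^Jd\ge T$.

Level $I=0$ has the single expert $0$, with $K_0=0$ and $B_0^2=T$. For $1\le j\le J$, put $\omega=4^j$ and $q=\min\{1,4^jd/T\}$.

For $Q\subseteq\{1,\dots,T\}$, the *run on $Q$* is Algorithm 1 applied to the tests $(x_t,0,1)$, $t\in Q$, grouped by their original windows. Let $C_f(Q)$ be its correction set from Lemma 4. If $Q$ contains each round independently with probability $q$, then
$$
\mathbb E|C_f(Q)|\le2jd+\frac{qT}{4^j\ln2}\le\frac72jd.\tag{5}
$$

**Experts.** An expert of level $j$ is a pair $(Q,C)$ with $C\subseteq Q$. Its outputs are defined as follows.

- For $t\in Q$, it outputs the guess of the run on $Q$ with corrections $C$, reversed if $t\in C$.
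- For $t\notin Q$, it performs the run on $Q\cup\{t\}$ up to $t$. It corrects at $s<t$ exactly when the guess differs from its own output $e_s$. It then outputs the guess at $t$.

Both rules use only inputs up to the end of the current window. The prior $\mu_j$ draws $Q$ as above and puts each element of $Q$ in $C$ independently with probability $4^{-j}$.

Given the input stream and $f$, let $\rho_j$ draw $Q$ in the same way and set $C=C_f(Q)$.

**Divergence.** By (5) and $-\ln(1-4^{-j})\le\frac43\,4^{-j}$,
$$
\mathrm{KL}(\rho_j\|\mu_j)\le j\ln4\cdot\mathbb E|C_f(Q)|+\tfrac43\,4^{-j}\,\mathbb E|Q|\le\tfrac{25}4j^2d=:K_j.
$$

**Accuracy.** Under $\rho_j$ we have $e_t=f(x_t)$ on $Q$. For $t\notin Q$, the expert therefore errs exactly when $t\in C_f(Q\cup\{t\})$. This event depends only on $Q\setminus\{t\}$, so
$$
\Pr\big[t\notin Q,\ t\in C_f(Q\cup\{t\})\big]=\frac{1-q}q\Pr\big[t\in C_f(Q)\big].
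$$
Sum over $t$ and use (5). Each error contributes $4$ to the squared distance. Hence (3) holds with $B_j^2=14j\,4^{-j}T$ for $1\le j<J$. At level $J$ we have $q=1$ and $B_J=0$.

**Summation.** For all $j\ge1$, $B_j+B_{j-1}\le3\cdot2^{-j}\sqrt{14jT}$. By Cauchy–Schwarz,
$$\sum_{j\ge1}j^{3/2}2^{-j}\le\Big(\sum_jj2^{-j}\sum_jj^22^{-j}\Big)^{1/2}=\sqrt{12}.$$
Thus $\Gamma\le15\sqrt{14}\sqrt{12}\sqrt{Td}<200\sqrt{Td}$, and Lemma 5 gives the claim. ∎

### E. Upper bounds in Theorem 2

Write $\Psi$ for $1+\Psi^{\rm abs}$ or $1+\Psi^{\rm sq}$, according to the task. Put $\tau=\ln(2T)$, $\alpha_j=2^{-j}$ and $D_j=d_n^{\alpha_j}$.

Let $J$ be the largest $j\in\{0,\dots,\lceil\log_2T\rceil\}$ such that $j=0$ or $D_j\le T$. Either $\alpha_JT\le1$, or $D_{J+1}>T$ and hence $\Psi\ge\alpha_{J+1}T$. In both cases $\alpha_JT\le2\Psi$.

**Experts.** Level $0$ is the constant expert $0$, with $K_0=0$. For $1\le j\le J$, use the grid $\{-1,-1+2\alpha_j,\dots,1\}$. For each round $t$ and each pair of grid values with $v-u\ge4\alpha_j$, form the test
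$$\big(x_t,\ (u+v)/2,\ (v-u)/4\big).$$
If $f(x_t)$ is within $\alpha_j$ of $v$, then $f$ answers $+1$. If it is within $\alpha_j$ of $u$, then $f$ answers $-1$.

There are $M\le4^jT/2$ tests. With $\omega=4^jT$, Lemma 4 and integrality give $|C_f|\le2D_j\log_2\omega$, including when $D_j=0$.

An expert is a set $C$ of at most this many positions. It runs Algorithm 1 with corrections $C$ and reverses the guesses at $C$. It reads $+1$ as a win for $v$ and $-1$ as a win for $u$. In round $t$ it outputs the smallest grid value that wins all its tests, or $0$ if there is none.

For $C=C_f$, every test that $f$ answers receives that answer. A grid value nearest to $f(x_t)$ therefore wins all its tests, and any other such winner is within $2\alpha_j$ of it. So $|e_t-f(x_t)|\le3\alpha_j$ for all $t$.

The number of experts is at most $\omega^{2D_j\log_2\omega}$, and $\omega\le(2T)^3$. With the uniform prior, (3) holds for
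$$K_j=26\tau^2D_j+1/T\quad(j\ge1),\qquad B_j=3\alpha_j\sqrt T\quad(j\ge0).$$
For any starting level $I$ we obtain
$$
\Gamma=O\Big(\Psi+\tau\sum_{j=I+1}^J\alpha_j\sqrt{TD_j}\Big).\tag{6}
$$

**Absolute loss.** Take $I=0$. Each of the $O(\tau)$ summands in (6) is at most $\Psi$, so Lemma 5 gives the claim.

**Square loss.** Let $I$ be the largest $j\le J$ such that $j=0$ or $\alpha_j\ge2\sqrt{\Psi/T}$. For $1\le j\le J$ we know that $\min\{D_j,\alpha_j\sqrt{TD_j}\}\le\Psi$.

- If $I\ge1$, then $D_I\le\Psi$, since otherwise both entries of this minimum exceed $\Psi$. Thus $K_I=O(\tau^2\Psi)$.
- If $I<J$, then $\alpha_I^2T<16\Psi$. If $I=J$, then $\alpha_I^2T\le2\Psi$. Thus $B_I^2=O(\Psi)$.
- For $j>I$, either $\alpha_j\sqrt{TD_j}\le\Psi$, or $D_j\le\Psi$ and then $\alpha_j\sqrt{TD_j}\le2\Psi$. Thus $\Gamma=O(\tau^2\Psi)$.

Lemma 5 completes the proof. ∎

### F. Theorem 3

Let $\phi:U\to\mathbb R^p$ collect the $LN$ hidden features and the $k$ inputs. The class consists of the functions $\operatorname{sign}(\beta^\top\phi)$, with $\operatorname{sign}0=+1$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so $d_n\le np$.

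**The features are almost surely independent.** The functions $x\mapsto g(w^\top x)$ span an infinite-dimensional space. Indeed, a finite-dimensional span is closed under pointwise limits. It would then contain their derivatives in $w_1$ at $w=0$, namely $g^{(i)}(0)x_1^i$, and infinitely many of these are nonzero.

Setting the hidden-to-hidden weights to zero, we can therefore choose weights for which the $p$ features are linearly independent. Their determinant at some $p$ inputs is then nonzero. This determinant is analytic in the weights, so it vanishes only on a null set. Fix weights outside that set.

**An open set of readouts with many zeros.** Let $\Omega$ be the set of $\beta$ for which $\beta^\top\phi$ has $p-1$ zeros $x_1,\dots,x_{p-1}\in U$ with nonzero gradients and linearly independent vectors $\phi(x_i)$. By the implicit function theorem, $\Omega$ is open. We show that it is nonempty.

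There are a point $x^*$ and a partial derivative $\partial$ such that $\phi(x^*)$ and $\partial\phi(x^*)$ are independent. Otherwise $\phi/\|\phi\|$ is constant on some ball. A linear relation among the features then holds on that ball, and by analyticity on $U$, which is a contradiction.

For $i\le p-1$, consider the analytic function
$$G_i(x_1,\dots,x_{p-1})=\det[\phi(x_1),\dots,\phi(x_{p-1}),\partial\phi(x_i)].$$
It is not identically zero: take $x_i=x^*$ and complete a basis from the image of $\phi$, which spans $\mathbb R^p$. Some tuple therefore makes every $G_i$ nonzero. The vector defined by $\beta^\top v=\det[\phi(x_1),\dots,\phi(x_{p-1}),v]$ lies in $\Omega$.

**Induction.** We claim that the classifiers given by any nonempty open $O\subseteq\Omega$ have $d_n\ge n(p-1)$. This is clear for $n=0$. Otherwise choose $\beta\in O$ and query its $p-1$ zeros. Their feature vectors are independent, so for every sign pattern $\sigma$ the set
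$$\{\beta'\in O:\ \sigma_i\,\beta'^\top\phi(x_i)>0\text{ for all }i\}$$
is nonempty and open. Recursion (1) and the induction hypothesis prove the claim. The regret formula follows from Theorem 1 and $T/h\le n\le2T/h$. ∎

### G. Theorem 4

**Upper bound.** For $\lambda>0$, Lemma 2 and the arithmetic–geometric mean inequality give regret at most $p\ln(1+T/(\lambda p))$.

Alternatively, restart in each window, using coordinates on the span of its features in which their Gram matrix is the identity [10]. The least-squares solution of the window has squared norm at most $h$ in these coordinates. Lemma 2 with penalty $p/h$ gives regret at most $p+p\ln(1+h/p)$ per window, against every $\beta$. The smaller of the two totals is at most $(1+o(1))p\Lambda$.

**A finite lower bound.** Put $r=p-1$. Let $m_1,\dots,m_\nu\ge4$ be integers with
$$r\sum_jm_j+(\nu-1)(h-1)\le T,\qquad\lambda\,m_1\cdots m_{\nu-1}\le1.$$
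We show that
$$
\mathcal R_\lambda(T,h)\ge r\sum_{j=1}^\nu(\ln m_j-\ln\ln m_j-5)-45r.\tag{7}
$$
Each phase uses Vovk's Beta prior [2]. One comparator stores the means of all phases at successively finer scales.

Put $A_j=\ln m_j$. For $j\le\nu$ and $i\le r$, draw independent $u_{j,i}\in[-1,1]$ with $(1+u_{j,i})/2\sim\mathrm{Beta}(A_j/2,A_j/2)$. Define
$$\delta_1=1,\qquad\delta_{j+1}=\delta_j/\sqrt{m_j},\qquad s_{j,i}=\sum_{l<j}\delta_lu_{l,i},$$
so that $|s_{j,i}|\le2$. With $\mathbf e_i$ the standard basis vectors, put
$$
x_{j,i}=\frac{\delta_\nu}{3\delta_j}(\mathbf e_i-s_{j,i}\mathbf e_p),\qquad
\beta=\frac3{\delta_\nu}(s_{\nu+1,1},\dots,s_{\nu+1,r},1).
$$
Then $\|x_{j,i}\|\le1$, $\lambda\|\beta\|^2\le45r$, and $|\beta^\top x_{j,i}-u_{j,i}|\le2/\sqrt{m_j}$.

Phase $j$ presents each $x_{j,i}$ exactly $m_j$ times, with conditionally independent labels in $\{\pm1\}$ of mean $u_{j,i}$. Phases are separated by $h-1$ rounds with $x=0$ and $y=0$. The stream is padded to length $T$ in the same way.

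Compare both players with the predictor $u_{j,i}$. The expected excess loss of $\beta$ is at most $4$ for each pair $(j,i)$.

The inputs visible during phase $j$ depend only on the means of earlier phases. The learner's only information about $u_{j,i}$ therefore consists of the $t$ labels already seen for that pair. The expected posterior variance of $u_{j,i}$ is $A_j/((A_j+1)(A_j+t))$. The learner's expected excess loss on the pair is thus at least
$$
\sum_{t=0}^{m_j-1}\frac{A_j}{(A_j+1)(A_j+t)}\ge\frac{A_j}{A_j+1}\ln\frac{m_j}{A_j}\ge\ln m_j-\ln\ln m_j-1.
$$
Subtracting the comparator's excess loss and penalty proves (7).

**Choice of phases.** Put
$$\varepsilon=\frac1{\ln(h/p)},\quad m=\Big\lfloor\frac{\varepsilon h}p\Big\rfloor,\quad n_1=\Big\lfloor\frac{(1-\varepsilon)T}{(1+\varepsilon)h}\Big\rfloor,\quad P=\min\{m^{n_1},1/\lambda\}.$$
Start with $n_2=\lfloor\log_mP\rfloor$ phases with $m_j=m$. If $P/m^{n_2}\ge4$, add one phase with $m_j=\lfloor P/m^{n_2}\rfloor<m$. This gives at most $n_1$ phases, and the product of their $m_j$ lies in $[P/4,P]$. Each takes at most $(1+\varepsilon)h$ rounds together with its gap. Finish with a phase having $m_\nu=\lfloor\varepsilon T/p\rfloor$. Both conditions for (7) hold.

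We have $n_1\ln m=(1-o(1))(T/h)\ln(h/p)$ and $\Lambda\ge\ln(h/p)$. Hence
$$\sum_j\ln m_j\ge\ln\frac P4+\ln\frac{\varepsilon T}{2p}\ge(1-o(1))\Lambda.$$
All phases but at most one have $m_j\ge m\to\infty$, so their subtracted terms in (7) are $o(\ln m_j)$. The exceptional phase and the constant $45$ cost $O(\ln\ln(h/p))=o(\Lambda)$ per coordinate. Therefore $\mathcal R_\lambda(T,h)\ge(1-o(1))(p-1)\Lambda$. ∎
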